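\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,graphicx}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The memory cost of Hessian momentum:\\ a quadratic threshold for entrywise sampled Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Newton methods with momentum carry an $n\times n$ matrix between iterations. We ask whether it can be compressed. Suppose that the objective has Lipschitz gradient and Hessian, and that each iteration supplies an exact gradient and a fresh random fraction $\rho<1$ of the Hessian entries. For fixed small $\epsilon$ and large $n$, we prove that every randomized method keeping $o(n^2)$ bits about each sample, sampled positions included, needs $\Omega((1-\rho)\epsilon^{-7/4})$ iterations in the worst case to find an $\epsilon$-stationary point. For fixed $\rho$, gradients alone already achieve this order. With $\mathcal{O}(n^2\log(1/\epsilon))$ bits, $\mathcal{O}(\epsilon^{-3/2}\log(1/\epsilon))$ iterations suffice in every dimension. A similar separation holds for strongly convex quadratics. In contrast, if the samples have dimension-free variance and mean-square smoothness in the Frobenius norm, we obtain $\mathcal{O}(\epsilon^{-3/2})$ iterations while keeping only $\mathrm{poly}(1/\epsilon)$ vectors.
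\end{abstract}

\section{Introduction}

We study the problem
\begin{align}\label{prob}
\min_{x\in\R^n} f(x),
\end{align}
where $f$ is possibly nonconvex and has Lipschitz gradient and Hessian. The goal is an $\epsilon$-stationary point, that is, a point with $\|\nabla f(x)\|\le\epsilon$.

With exact Hessians, the cubic regularized Newton (CRN) method needs $\mathcal{O}(\epsilon^{-3/2})$ iterations \cite{NP}, which is optimal \cite{CDHS}. With gradients alone, the optimal order is $\epsilon^{-7/4}$ \cite{LL,Zhou,Zhang}. Trade-offs between the two kinds of queries are developed in \cite{ABSZ}.

Stochastic CRN methods replace the Hessian by samples. Early variants use large batches \cite{TSJRJ,XRM}. Chayti, Doikov and Jaggi \cite{CDJ} showed that one sample per iteration is enough if the samples are accumulated by momentum. Yang, He, Wang and Peng \cite{YHWP} singled out the regime of accurate gradients and noisy Hessians. Under Frobenius-norm assumptions on the noise, they obtained the orders $\epsilon^{-7/4}$ with Polyak momentum and $\epsilon^{-5/3}$ with recursive momentum. Their experiments use full gradients and half of the Hessian entries per iteration. For strongly convex problems, accumulating Hessian samples gives superlinear convergence \cite{NDM}.

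Momentum saves samples at the price of a dense $n\times n$ state. On large problems one would like to replace this state by something diagonal, sparse, factored or sketched. This leads to the question of the paper: \emph{how much must a method remember about its Hessian samples in order to beat gradient methods?}

For the entrywise estimator, we show that the answer is of order $n^2$ bits, for fixed $\epsilon$ and large $n$. A method that keeps $o(n^2)$ bits per sample gains at most a constant factor over gradient methods in the worst case. This remains true if it sees $99\%$ of the Hessian exactly in every iteration, computes without limit, and remembers all gradients exactly. Table~\ref{tab} summarizes the bounds.

\begin{table}[htbp]
\centering
\caption{Iterations needed to make the gradient norm at most $\epsilon$, with the problem constants and the sampling rate fixed.}\label{tab}
\smallskip
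\resizebox{\textwidth}{!}{
\begin{tabular}{l|l|l|l}
\hline
 & Hessian access & Hessian information kept & iterations\\
\hline
gradient methods \cite{LL,Zhou,Zhang} & none & none & $\Theta(\epsilon^{-7/4})$\\
CRN \cite{NP,CDHS} & exact & the step & $\Theta(\epsilon^{-3/2})$\\
\hline
Theorem~\ref{thm:lower} ($n$ large) & random entries & $o(n^2)$ bits per sample & $\Omega(\epsilon^{-7/4})$\\
Theorem~\ref{thm:upper} & random entries & $\mathcal{O}(n^2\log(1/\epsilon))$ bits & $\mathcal{O}(\epsilon^{-3/2}\log(1/\epsilon))$\\
\hline
recursive momentum \cite{YHWP} & Frobenius-bounded, smooth noise & $n\times n$ matrix & $\mathcal{O}(\epsilon^{-5/3})$\\
Theorem~\ref{thm:sketch} & Frobenius-bounded, smooth noise & $\mathrm{poly}(1/\epsilon)$ vectors & $\mathcal{O}(\epsilon^{-3/2})$\\
\hline
\end{tabular}}
\end{table}

Memory lower bounds are known for nonsmooth convex minimization \cite{MSSV,CP,MNS} and for streaming regression \cite{SSV}. There an oracle answer is a vector, and the number of queries grows with $n$. Here an answer is most of the Hessian, and the number of iterations does not depend on $n$. Our problem is closer to pointer chasing \cite{NW} and to the round lower bounds that \cite{AS} proves for structurally restricted distributed methods. The difference is that our samples overlap heavily, so we cannot use the conditional independence of the players' inputs on which pointer-chasing proofs rely.

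The paper makes three contributions.
\begin{itemize}
\item We prove lower bounds for all methods that keep $o(n^2)$ bits per entrywise sample, for nonconvex functions (Theorem~\ref{thm:lower}) and for strongly convex quadratics (Theorem~\ref{thm:quad}). The new tool is Proposition~\ref{prop:main}, which limits how fast such a method can push a vector through a product of random matrices. The gated objective into which we insert this product follows \cite{Zhang}, which builds on \cite{CDHS,Zhou}.
\item We show that order $n^2$ bits suffice to reach the CRN rate up to a factor $\log(1/\epsilon)$, with an iteration count independent of $n$ (Theorem~\ref{thm:upper}).
\item We show that the barrier disappears under the Frobenius-norm assumptions used for recursive momentum in \cite{YHWP}. With exact gradients, the order $\epsilon^{-5/3}$ improves to $\epsilon^{-3/2}$, and the number of stored vectors is independent of $n$ (Theorem~\ref{thm:sketch}).
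\end{itemize}

Section~\ref{sec:not} describes the model. Sections~\ref{sec:lower}--\ref{sec:sketch} state the results, and Section~\ref{sec:proof} proves them.

\section{Notation and assumptions}\label{sec:not}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The all-ones matrix is $\mathbf 1$, the imaginary unit is $\ii$, and $u^*$ is the conjugate transpose of $u$. A binomial random variable is denoted by $\Bin(k,p)$. We put $\bar\rho=1-\rho$.

\begin{assumption}\label{asp:basic}
The function $f$ is twice continuously differentiable, and for all $x,y\in\R^n$,
\[
f(0)-\inf f\le\Delta,\qquad \|\nabla^2f(x)\|\le L_1,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le L_2\|x-y\|.
\]
\end{assumption}

\begin{definition}
The \emph{entrywise estimator} with rate $\rho\in(0,1)$ is $H(x;\xi)=\rho^{-1}\xi\circ\nabla^2f(x)$. The \emph{mask} $\xi$ is a symmetric matrix whose entries on and above the diagonal are independent Bernoulli$(\rho)$ variables.
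\end{definition}

\begin{definition}\label{def:method}
An \emph{$M$-bit method} keeps a record, which initially holds an arbitrary random seed. In iteration $k=1,\dots,K$ it does the following.
\begin{enumerate}[(a)]
\item It chooses $x^k\in\R^n$ as a function of the record.
\item It receives $f(x^k)$, $\nabla f(x^k)$, and $H(x^j;\xi^k)$ for all $j\le k$, where $\xi^k$ is a fresh sample. For the entrywise estimator it also sees the mask $\xi^k$.
\item It appends to the record the exact values $f(x^k)$ and $\nabla f(x^k)$, and $M$ bits computed from the record and the data in (b).
\end{enumerate}
The output $x^{K+1}$ is a function of the final record. All these functions are measurable and otherwise arbitrary.
\end{definition}

\begin{remark}
Every first-order method is a $0$-bit method. Every method whose state between iterations has $M$ bits is an $M$-bit method, since it can append its state. The model allows unlimited work on the current sample, including exact solution of a cubic subproblem. It also allows the two-point evaluations of recursive momentum. The masks are drawn by the oracle and cannot be replayed, so whatever is remembered about a mask counts toward the $M$ bits.
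\end{remark}

\section{Lower bounds for subquadratic memory}\label{sec:lower}

The next theorem is our main result. It is proved in Section~\ref{sub:lower}.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $\rho\in(0,1)$, $\Delta,L_1,L_2>0$ and
\[
0<\epsilon\le c\min\{(1-\rho)^4L_1^2/L_2,\ \Delta^{2/3}L_2^{1/3}\}.
\]
Then there are $\mu>0$ and $n_0$, depending only on these five parameters, such that the following holds for all $n\ge n_0$. For every $M$-bit method that uses the entrywise estimator and has
\[
M\le\mu n^2,\qquad K\le c\,(1-\rho)\,\Delta L_1^{1/2}L_2^{1/4}\epsilon^{-7/4},
\]
there is a function $f$ satisfying Assumption~\ref{asp:basic} with $\PP(\|\nabla f(x^{K+1})\|\le\epsilon)\le 0.01$.
\end{theorem}

The obstruction is present even when the Hessian is constant.

\begin{theorem}\label{thm:quad}
Let $\rho\in(0,1)$, $\kappa>1$ and $K\ge1$. There are $\mu>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $M\le\mu n^2$. For every $M$-bit method that uses the entrywise estimator, there is a quadratic $f$ with $I\preceq\nabla^2f\preceq\kappa I$ and minimizer $x^\star\ne0$ such that, with probability at least $0.99$,
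\[
\|x^{K+1}-x^\star\|^2\ge\frac12\Big(1+\frac{4\sqrt\kappa}{(1-\rho)(\sqrt\kappa-1)^2}\Big)^{-K}\|x^\star\|^2 .
\]
\end{theorem}

\begin{remark}
(i) The gradient method of \cite{LL} uses $\mathcal{O}(\Delta L_1^{1/2}L_2^{1/4}\epsilon^{-7/4})$ iterations. Hence, for fixed $\rho$, Theorem~\ref{thm:lower} is tight in $\epsilon$, $\Delta$, $L_1$ and $L_2$. By Markov's inequality it also applies to the criterion in expectation used in \cite{YHWP}.

(ii) For $\kappa\ge2$, Theorem~\ref{thm:quad} shows that a small relative error $\delta$ costs $\Omega((1-\rho)\sqrt\kappa\log(1/\delta))$ iterations. So $o(n^2)$ bits exclude any superlinear rate that is uniform in the dimension. As $\rho\to0$, the rate becomes that of the classical first-order bound \cite{Nes}.

(iii) The constants $\mu$ and $n_0$ come from a limiting argument. We do not claim that $1/\mu$ and $n_0$ are polynomial in $1/\epsilon$. We also make no claim about masks that the method can choose or replay.
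\end{remark}

\section{A shifted Newton method with quadratic memory}\label{sec:upper}

Learning the Hessian in spectral norm takes order $\log n$ entrywise samples, even if it is diagonal. To avoid this factor, we use a step that needs accuracy along one fixed vector only. For a constant $L\ge L_2$, let
\begin{align}\label{par}
\gamma=\sqrt{L\epsilon},\qquad r=\tfrac12\sqrt{\epsilon/L},\qquad T=\lfloor16\Delta L^{1/2}\epsilon^{-3/2}\rfloor+1 .
\end{align}
Given an approximate solution $u\in\mathbb C^n$ of $(\nabla^2f(x)-\ii\gamma I)u=\nabla f(x)$, we apply the rule
\begin{align}\label{rule}
\text{if }\|u\|\le r,\text{ return }x-\re u;\qquad\text{otherwise move to }x-r\,\im u/\|u\|.
\end{align}
For the exact solution, $-\re u$ is a Levenberg--Marquardt step for the equation $\nabla f=0$.

\begin{algorithm}[htbp]
\caption{Shifted Newton method with stored entries}\label{alg:one}
\begin{algorithmic}[0]
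\State \textbf{Input:} $\gamma,r,T$, a sample count $N$ and a precision $\nu$. Set $x=0$.
\For{$k=1,\dots,T$}
\State Draw $N$ entrywise samples at $x$, one per iteration.
\State Form a symmetric matrix $B$ as follows. When an entry of $\nabla^2f(x)$ is first seen, round it to an adjacent multiple of $\nu/\sqrt n$, independently and without bias. Set the unseen entries to $0$.
\State Compute $u=(B-\ii\gamma I)^{-1}\nabla f(x)$ and apply \eqref{rule}.
\EndFor
\end{algorithmic}
\end{algorithm}

The following theorem is proved in Section~\ref{sub:upper}.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{asp:basic} holds. Take \eqref{par} with $L=L_2$, let $\nu=\gamma^2/(24(L_1+\gamma)\sqrt T)$, and let $N$ be the least positive integer with $\bar\rho^NL_1^2\le\nu^2$. Then Algorithm~\ref{alg:one} is an $M$-bit method with $M=\mathcal{O}(n^2\log(2+L_1/\nu))$, and $B$ itself fits in this many bits. With probability at least $2/3$, it returns an $\epsilon$-stationary point within $TN$ iterations.
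\end{theorem}

\begin{remark}\label{rem:quad}
For fixed $\rho,\Delta,L_1,L_2$, we have $TN=\mathcal{O}(\epsilon^{-3/2}\log(1/\epsilon))$ and $M=\mathcal{O}(n^2\log(1/\epsilon))$. Thus the order $n^2$ in Theorem~\ref{thm:lower} is sharp. For the quadratics of Theorem~\ref{thm:quad}, one shifted solve gives relative error $\delta$ with probability $2/3$. It uses $\mathcal{O}(\log(\kappa/\delta))$ iterations and $\mathcal{O}(n^2\log(\kappa/\delta))$ bits.
\end{remark}

\section{Recursive momentum with linear memory}\label{sec:sketch}

The entrywise estimator has Frobenius variance $(\bar\rho/\rho)\|\nabla^2f(x)\|_F^2$, which can be of order $n$. We now turn to general estimators whose Frobenius variance does not grow with $n$. The next assumption follows from the third-moment conditions of \cite[Assumptions 1(d) and 2]{YHWP}, after symmetrizing $H$.

\begin{assumption}\label{asp:frob}
The estimator $H$ is symmetric and unbiased, and for all $x,y\in\R^n$,
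\[
\E\|H(x;\xi)-\nabla^2f(x)\|_F^2\le\sigma^2,\qquad \E\|H(x;\xi)-H(y;\xi)\|_F^2\le L_H^2\|x-y\|^2 .
\]
\end{assumption}

Algorithm~\ref{alg:two} combines the recursive estimator of \cite{SARAH,CO} with a secant correction. Our analysis of the correction uses the Frobenius potential familiar from quasi-Newton methods \cite{BDM,JMP}. The matrix $B_k$ may be far from every low-rank matrix, but it is never stored. We rebuild it approximately from a sketch, using the current sample as side information, in the spirit of \cite{WZ}.

\begin{algorithm}[htbp]
\caption{Recursive momentum with secant correction}\label{alg:two}
\begin{algorithmic}[0]
\State \textbf{Input:} $L,\gamma,r$ and a number of cycles $S$. Set $z^1=0$.
\For{$k=1,\dots,S$}
\State Let $g=\nabla f(z^k)$, and return $z^k$ if $g=0$. Draw $\xi^k$.
\State Define $B_1=H(0;\xi^1)$, and $B_k=B_{k-1}+W_{k-1}+H(z^k;\xi^k)-H(z^{k-1};\xi^k)$ for $k\ge2$.
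\State Find $u\in\mathbb C^n$ with $\|(B_k-\ii\gamma I)u-g\|\le\gamma\|u\|/50$. With $t=\gamma/(25L\|u\|)$, compute
\[
e=\frac{\nabla f(z^k+t\re u)-g}{t}+\ii\,\frac{\nabla f(z^k+t\im u)-g}{t}-\ii\gamma u-g .
\]
\State If $\|e\|\le\gamma\|u\|/5$, set $W_k=0$ and apply \eqref{rule} at $z^k$, to return a point or obtain $z^{k+1}$.
\State Otherwise set $z^{k+1}=z^k$ and $W_k=\gamma\re(eu^*+ue^*)/(14\|e\|\|u\|)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The following theorem is proved in Section~\ref{sub:sketch}.

\begin{theorem}\label{thm:sketch}
Suppose that Assumptions~\ref{asp:basic} and~\ref{asp:frob} hold. Take \eqref{par} with $L=\max\{L_2,L_H\}$, and let
\[
S=T+\lceil294(T+\sigma^2/\gamma^2)\rceil=\mathcal{O}\big(1+\Delta L^{1/2}\epsilon^{-3/2}+\sigma^2L^{-1}\epsilon^{-1}\big).
\]
Algorithm~\ref{alg:two} has an implementation that returns an $\epsilon$-stationary point with probability at least $2/3$, using at most $3S$ gradients and $S$ samples. It keeps $\mathrm{poly}(S)$ vectors between iterations, and it is an $M$-bit method with $M=n\,\mathrm{poly}(S)\log(2n+L_1/\gamma)$.
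\end{theorem}

\begin{remark}
This matches the order of exact CRN, whereas \cite[Theorem 2]{YHWP} gives $\epsilon^{-5/3}$. That theorem also allows inexact gradients and controls the smallest Hessian eigenvalue, neither of which we address. We evaluate each sample at three points rather than two. The constant $L_1$ affects only the length of the stored numbers.
\end{remark}

\section{Proof of the main results}\label{sec:proof}

\subsection{Products of partially observed Gaussian matrices}\label{sub:core}

Fix $\rho\in(0,1)$ and positive integers $q,\ell,t_0$, and put $d_i=\ell^id$. All limits are taken as $d\to\infty$, possibly along a subsequence. Implied constants may depend on every fixed parameter. The symbols $\mathcal{O}_P$ and $o_P$ denote bounds in probability. The following \emph{primitive} variables are independent:
\begin{itemize}
\item a seed, and a vector $v_0\sim N(0,I_{d_0}/d_0)$;
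\item matrices $G_i\in\R^{d_i\times d_{i-1}}$, $1\le i\le q$, with independent $N(0,1/d_i)$ entries;
\item masks $\Omega_{t,i}$, $t\ge1$, of the same size as $G_i$, with independent Bernoulli$(\rho)$ entries.
\end{itemize}
Put $v_i=G_iv_{i-1}$ and $\bar\Omega_{t,i}=\mathbf 1-\Omega_{t,i}$.

A \emph{protocol} starts from the $\sigma$-field $\cH_0$ generated by the seed. In round $t\ge1$ it does the following.
\begin{enumerate}[(a)]
\item It picks $\cH_{t-1}$-measurable vectors $p_{t,i}\in\R^{d_i}$. The answers are $G_ip_{t,i-1}$ and $G_i^Tp_{t,i}$ for all $i$, together with $v_0$ if $t=t_0$.
\item It sees $Y_t=(\Omega_{t,i},\Omega_{t,i}\circ G_i)_{i\le q}$. It writes a message $\mathsf m_t\in\{0,1\}^M$ determined by $\cH_{t-1}$, the answers and $Y_t$.
\end{enumerate}
The $\sigma$-field $\cH_t$ is generated by $\cH_{t-1}$, the answers and $\mathsf m_t$.

\begin{proposition}\label{prop:main}
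Suppose that $M=o(d^2)$. Fix $t\ge0$ and $0\le i\le q$, and let $z\in\R^{d_i}$ be $\cH_t$-measurable with $\|z\|\le1$. Then $\|v_i\|=1+o_P(1)$ and
\[
\langle z,v_i\rangle^2\le\PP\big(\Bin(i,\bar\rho)\le t-t_0\big)+o_P(1).
\]
\end{proposition}

We split $v_i$ according to the round in which each piece could first be computed. For a binary word $\alpha$, let $\tau(\alpha)$ be $t_0$ plus its number of ones. Put $w_\emptyset=v_0$. For $\alpha$ of length $i-1$, put
\[
w_{\alpha0}=(\Omega_{\tau(\alpha),i}\circ G_i)\,w_\alpha,\qquad w_{\alpha1}=(\bar\Omega_{\tau(\alpha),i}\circ G_i)\,w_\alpha .
\]
Then $v_i=\sum_{\alpha\in\{0,1\}^i}w_\alpha$. If $w_\alpha$ is available in round $\tau(\alpha)$, so is $w_{\alpha0}$. We must show that $w_{\alpha1}$ is not, although most of the entries it uses may have been seen earlier. We will compare these entries with the entries never seen at all, and show that the protocol has forgotten the difference.

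We first record two bounds. Let $Z$ have entries bounded by a constant $c$ in absolute value, and let $(Z,w)$ be independent of $G_i$. By convexity and the sign symmetry of the entries of $G_i$,
\begin{align}\label{opnorm}
\E\|Z\circ G_i\|\le c\,\E\|G_i\|\le2c ,
\end{align}
where the last bound is from \cite[Theorem II.13]{DS}. Given $(Z,w)$, the entries of $(Z\circ G_i)w$ are centered Gaussians of variance at most $c^2\|w\|^2/d_i$. By induction, every $w=w_\alpha$, and every vector obtained from it by one more such multiplication, satisfies
\begin{align}\label{mom}
\E\|w\|^4=\mathcal{O}(1),\qquad \E\sum_bw_b^4=\mathcal{O}(1/d).
\end{align}

\begin{lemma}\label{lem:orth}
Let $\alpha\ne\beta$ be words of length $i$, and let $\alpha$ have $k$ ones. Then $\langle w_\alpha,w_\beta\rangle=o_P(1)$ and $\|w_\alpha\|^2=\rho^{i-k}\bar\rho^k+o_P(1)$.
\end{lemma}

\begin{proof}
Clearly $\|v_0\|^2=1+o_P(1)$. Let $w,w'$ belong to words of length $i-1$, and let $Z,Z'$ each be a mask of $G_i$ or the complement of one. Given $w,w'$, the inner product $\langle(Z\circ G_i)w,(Z'\circ G_i)w'\rangle$ is a sum of $d_i$ independent terms. Each has mean $\E[Z_{11}Z'_{11}]\langle w,w'\rangle/d_i$ and second moment at most $3\|w\|^2\|w'\|^2/d_i^2$. So the inner product equals $\E[Z_{11}Z_{11}']\langle w,w'\rangle+o_P(1)$. The two children of one word have $Z\circ Z'=0$, and the lemma follows by induction.
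\end{proof}

Call a random matrix $C$ \emph{thin} if $\|C\|=\mathcal{O}_P(1)$ and $\|C\|_F^2=o_P(d)$. Say that $w$ is \emph{hidden from} a $\sigma$-field $\cF$ if $\|Cw\|=o_P(1)$ for every thin $\cF$-measurable $C$. To verify this, it suffices to show that
\begin{align}\label{test}
\E[w^TPw]\to0\quad\text{for every $\cF$-measurable $P$ with }0\preceq P\preceq I,\ \ \E\operatorname{Tr}P=o(d).
\end{align}
Indeed, $P=C^TC/\max\{1,\|C\|^2\}$ has these properties, because $\operatorname{Tr}P/d$ is bounded and is $o_P(1)$.

Let $\mathcal D_i$ be generated by $G_i$ and all its masks. With $Y_0$ empty, put
\[
\cF_{t,i}=\cH_t\vee\sigma(Y_t)\vee\mathcal D_{i+1}\vee\dots\vee\mathcal D_q .
\]
Thus $\cF_{t,i}$ contains the record, the whole current sample, and everything about the later matrices.

\begin{lemma}\label{lem:hidden}
Suppose that $M=o(d^2)$. If $\alpha$ has length $i$ and $0\le t<\tau(\alpha)$, then $w_\alpha$ is hidden from $\cF_{t,i}$.
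\end{lemma}

\begin{proof}
We use induction on $i$. For $t<t_0$, the vector $v_0$ is independent of $\cF_{t,0}$. Hence $\E[v_0^TPv_0]=\E\operatorname{Tr}P/d\to0$ in \eqref{test}.

Now let $\alpha$ have length $i-1$. Write $w=w_\alpha$, $\tau=\tau(\alpha)$, $G=G_i$ and $\Omega_s=\Omega_{s,i}$. The induction hypothesis is that
\begin{align}\label{ih}
w\text{ is hidden from }\cF_{s,i-1}\text{ for all }0\le s<\tau.
\end{align}
Both children of $w$ have the form $Qw$, where $Q$ is $\mathcal D_i$-measurable and $\|Q\|=\mathcal{O}_P(1)$ by \eqref{opnorm}. If $C$ is thin and $\cF_{t,i}$-measurable, then $CQ$ is thin and $\cF_{t,i-1}$-measurable. So \eqref{ih} settles all $t<\tau$. It remains to show that $w'=(\bar\Omega_\tau\circ G)w$ is hidden from $\cF_{\tau,i}$.

Let $P$ be as in \eqref{test} with $\cF=\cF_{\tau,i}$. For $1\le s\le\tau$ define
\[
Z_s=(\bar\Omega_s/\bar\rho)\circ\dots\circ(\bar\Omega_\tau/\bar\rho),\qquad y_s=(Z_s\circ G)w .
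\]
The entries of $Z_s$ are independent and bounded, with mean one. Since $w'=\bar\rho y_\tau$,
\begin{align}\label{hybrid}
\bar\rho^{-1}\E[w'^TPw']=\E\langle Pw',y_1\rangle+\sum_{s=1}^{\tau-1}\E\langle Pw',y_{s+1}-y_s\rangle .
\end{align}
By \eqref{mom}, $w'$ and all $y_s$ are bounded in $L^4$. We show that each term on the right tends to zero.

\medskip
\emph{Step 1: entries that were never seen.}
Let $O=\bar\Omega_1\circ\dots\circ\bar\Omega_\tau$ and $G^\circ=O\circ G$, so that $y_1=\bar\rho^{-\tau}G^\circ w$. Let $\mathcal A$ be generated by $G-G^\circ$ and all primitive variables other than $G$. Given $\mathcal A$, the entries of $G^\circ$ on the support of $O$ are independent $N(0,1/d_i)$ variables. The samples $Y_1,\dots,Y_\tau$ are $\mathcal A$-measurable. Hence, up to round $\tau$, the protocol learns about $G^\circ$ only through adaptively chosen linear functionals. These span the space
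\[
V=\Big\{O\circ\sum_{t\le\tau}\big(a_tp_{t,i-1}^T+p_{t,i}b_t^T\big):\ a_t\in\R^{d_i},\ b_t\in\R^{d_{i-1}}\Big\},\qquad\dim V\le2\tau d_i .
\]
Let $\hat G$ be the orthogonal projection of $G^\circ$ onto $V$.

Orthogonal components of an isotropic Gaussian vector are independent. Apply this fact round by round, as in the conditioning argument of \cite{Bol}. It shows that, given $\mathcal A\vee\cH_\tau$, the matrix $G^\circ-\hat G$ is centered Gaussian. Its covariance is $1/d_i$ times the projector onto the orthogonal complement of $V$ among matrices supported on $O$. In particular $\E\|\hat G\|_F^2=\E[\dim V]/d_i\le2\tau$, so $\hat G$ is thin.

The queries of rounds $1,\dots,\tau$ are $\cH_{\tau-1}$-measurable, and $\hat G$ is determined by them and by $\mathcal D_i$. Thus $\hat G$ is $\cF_{\tau-1,i-1}$-measurable, and \eqref{ih} gives $\|\hat Gw\|=o_P(1)$. Since $P$ and $w$ are $\mathcal A\vee\cH_\tau$-measurable, we also have
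\[
\E\big[\|P(G^\circ-\hat G)w\|^2\,\big|\,\mathcal A\vee\cH_\tau\big]\le\|P\|_F^2\|w\|^2/d_i=o_P(1).
\]
So $Py_1\to0$ in probability, and then in $L^2$ by the $L^4$ bound. Therefore $\E\langle Pw',y_1\rangle\to0$.

\medskip
\emph{Step 2: an earlier mask.}
Fix $1\le s<\tau$ and let $X=(\Omega_s-\rho\mathbf 1)/\bar\rho$. Then
\[
y_{s+1}-y_s=(Z_{s+1}\circ X\circ G)w .
\]
Let $\mathcal A'$ be generated by all primitive variables other than $\Omega_{s,i}$, and let $\mathcal B=\mathcal A'\vee\sigma(\mathsf m_s)$. The mask $\Omega_{s,i}$ affects later rounds only through $\mathsf m_s$. Hence $\cF_{\tau,i}\subseteq\mathcal B$, and $Pw'$, $w$, $G$ and $Z_{s+1}$ are $\mathcal B$-measurable. Put $\hat X=\E[X|\mathcal B]$ and $C=\hat X\circ G$. Then
\begin{align}\label{cond}
\E\langle Pw',y_{s+1}-y_s\rangle=\E\langle Pw',(Z_{s+1}\circ C)w\rangle .
\end{align}
We need two properties of $C$.

First, $C$ depends only on the first $s$ rounds and on $G$. Write $\mathsf m_s=\phi(\Omega_s,\Theta)$. Here $\Theta$ consists of the record before round $s$, the answers of round $s$, the matrix $G$, and the components of $Y_s$ with index other than $i$. The variable $\Theta$ is $\mathcal A'$-measurable, and $\Omega_s$ is independent of $\mathcal A'$. So $\hat X$ is a function of $(\mathsf m_s,\Theta)$. It follows that $C$ is $\cF_{s,i-1}$-measurable and that $(C,w)$ is independent of $Z_{s+1}$.

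Second, $C$ is thin. We have $C=\E[X\circ G|\mathcal B]$, so $\E\|C\|\le2/\bar\rho$ by \eqref{opnorm}. For the Frobenius norm we use the entropy argument of \cite{IMR}. Pinsker's inequality and the independence of the entries of $\Omega_s$ give
\[
2\bar\rho^2\,\E\|\hat X\|_F^2\le\sum_{a,b}\mathsf I\big((\Omega_s)_{ab};\mathsf m_s\,|\,\mathcal A'\big)\le\mathsf I(\Omega_s;\mathsf m_s\,|\,\mathcal A')\le M\ln2,
\]
where $\mathsf I$ is mutual information. Since $|\hat X_{ab}|\le1/\bar\rho$ and $\E\sum G_{ab}^4\le3$,
\[
\E\|C\|_F^2\le\Big(\E\sum\hat X_{ab}^4\Big)^{1/2}\Big(\E\sum G_{ab}^4\Big)^{1/2}=\mathcal{O}(\sqrt M)=o(d).
\]
This is the only place where the bound on $M$ is used.

Now \eqref{ih} gives $\|Cw\|=o_P(1)$. By independence, the Cauchy--Schwarz inequality and \eqref{mom},
\[
\E\big[\|(Z_{s+1}\circ C)w-Cw\|^2\,\big|\,C,w\big]\le\bar\rho^{-\tau}\sum_{a,b}C_{ab}^2w_b^2\le\bar\rho^{-\tau}\|C\|\,\|C\|_F\Big(\sum_bw_b^4\Big)^{1/2}=o_P(1).
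\]
Thus $(Z_{s+1}\circ C)w\to0$ in probability. This vector equals $\E[y_{s+1}-y_s|\mathcal B]$, so it is bounded in $L^4$ and tends to zero in $L^2$. Hence \eqref{cond} tends to zero. By \eqref{hybrid}, $w'$ satisfies \eqref{test}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The row vector $z^T$ is thin and $\cF_{t,i}$-measurable. By Lemma~\ref{lem:hidden}, $\langle z,w_\alpha\rangle=o_P(1)$ for every $\alpha\in\{0,1\}^i$ with $\tau(\alpha)>t$. By Lemma~\ref{lem:orth}, the sum of the remaining $w_\alpha$ has squared norm $\PP(\Bin(i,\bar\rho)\le t-t_0)+o_P(1)$, and $\|v_i\|^2=1+o_P(1)$.
\end{proof}

\subsection{Proof of the main results in Section~\ref{sec:lower}}\label{sub:lower}

Let $J$ be a symmetric tridiagonal matrix indexed by $0,\dots,q$. Define the symmetric block tridiagonal matrix $J[G]$ on $\R^{d_0}\times\dots\times\R^{d_q}$ to have diagonal blocks $J_{ii}I$ and $(i,i-1)$ blocks $J_{i,i-1}G_i$.

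\begin{lemma}\label{lem:lift}
For each $J$ and $\eta>0$ there is $\ell$ such that the following holds with probability tending to one. There are unit vectors $\tilde v_i$ and a symmetric matrix $\tilde A$, with spectrum in $[\lambda_{\min}(J),\lambda_{\max}(J)]$, such that
\[
\|J[G]-\tilde A\|\le\eta,\qquad\|v_i-\tilde v_i\|\le\eta,\qquad\tilde A\,(y_i\tilde v_i)_i=((Jy)_i\tilde v_i)_i\quad\forall y\in\R^{q+1}.
\]
\end{lemma}

\begin{proof}
With probability tending to one, all singular values of each $G_i$ lie within $2\ell^{-1/2}$ of $1$ \cite[Theorem II.13]{DS}. The polar factor $U_i$ of $G_i$ then satisfies $U_i^TU_i=I$ and $\|G_i-U_i\|\le2\ell^{-1/2}$. Take $\tilde A=J[U]$ and $\tilde v_i=U_i\cdots U_1v_0/\|v_0\|$. The two norm bounds hold for large $\ell$. The identity follows from $U_i\tilde v_{i-1}=\tilde v_i$ and $U_i^T\tilde v_i=\tilde v_{i-1}$. Finally, $\tilde A$ is the compression of $J\otimes I_{d_q}$ by the isometry $(x_i)_i\mapsto(U_q\cdots U_{i+1}x_i)_i$, which bounds its spectrum.
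\end{proof}

\begin{lemma}\label{lem:J}
For each $q\ge2$ there is a symmetric tridiagonal $J$ with $I\preceq J\preceq133q^2I$ and $(J^{-1})_{ij}\in[1/4,1]$ for $i,j\in\{0,q\}$.
\end{lemma}

\begin{proof}
Let $h=(\sqrt q,1,\dots,1,\sqrt q)$, so that $\|h\|^2=3q-1$. Define $J$ by
\[
y^TJy=\|y\|^2+33q^2\mathcal E(y),\qquad\mathcal E(y)=\sum_{i=1}^q(y_i/h_i-y_{i-1}/h_{i-1})^2 .
\]
The spectral bounds follow from $0\le\mathcal E(y)\le4\|y\|^2$, and $Jh=h$. If $y\perp h$, the numbers $y_i/h_i$ have weighted mean zero. Each therefore has square at most $q\mathcal E(y)$. This gives $\|y\|^2\le3q^2\mathcal E(y)$ and $y^TJy\ge12\|y\|^2$. Consequently $\|J^{-1}-hh^T/\|h\|^2\|\le1/12$. The four entries are thus at least $1/3-1/12$, and they are at most $\|J^{-1}\|=1$.
\end{proof}

\paragraph{The hard function.}
Fix integers $q\ge2$ and $m\ge1$, and take $J$ from Lemma~\ref{lem:J}. Let $A=J[G]$. Let $a$ be the unit vector $v_0/\|v_0\|$ placed in block $0$, and let $b$ be $v_q/\|v_q\|$ placed in block $q$. By Lemma~\ref{lem:lift} we can fix $\ell$ so that, with probability tending to one,
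\begin{align}\label{good}
\tfrac12I\preceq A\preceq134q^2I,\qquad a^TA^{-1}a,\ a^TA^{-1}b,\ b^TA^{-1}b\in[\tfrac15,2].
\end{align}
Let $(A_j,a_j,b_j)$, $1\le j\le m$, be independent copies of $(A,a,b)$. Following \cite{Zhang}, we join them by flat gates and bounded positive forcing terms. Fix three $C^\infty$ functions:
\begin{itemize}
\item $\Phi:\R\to[0,8]$, constant on each side of $[-4,4]$, with $0\le\Phi'\le1$ and $\Phi'=1$ on $[-3,3]$;
\item $\Psi:\R\to[0,1]$, nondecreasing, equal to $0$ on $(-\infty,1/20]$ and to $1$ on $[1/10,\infty)$;
\item $\chi:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.
\end{itemize}
Put $R=5+16(\|\Psi'\|_\infty+\|\chi'\|_\infty)$. For $x=(x_1,\dots,x_m)$ define $\Gamma_0=1$, $\Gamma_j(x)=\Psi(b_j^Tx_j)\chi(\|x_j\|/R)$, and
\[
F_k(x)=\frac12\sum_{j=1}^mx_j^TA_jx_j-\sum_{j=1}^k\Gamma_{j-1}(x)\,\Phi(a_j^Tx_j),\qquad F=F_m .
\]

\begin{lemma}\label{lem:F}
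Suppose that all $m$ copies satisfy \eqref{good}. For a universal constant $C_0$, we have $F(0)-\inf F\le8m$ and $\|\nabla^2F\|\le C_0q^2$, and $\nabla^2F$ is $C_0$-Lipschitz. Moreover, $\|\nabla F(x)\|\le1/20$ implies $\Gamma_m(x)=1$.
\end{lemma}

\begin{proof}
We have $F(0)\le0$ and $F\ge-8m$. Each term $\Gamma_{j-1}\Phi(a_j^Tx_j)$ has derivatives up to order three bounded in operator norm by a universal constant. Terms with $j$ of the same parity involve disjoint variables. This gives the two smoothness bounds.

Let $\|\nabla F(x)\|\le1/20$ and $g_j=\nabla_{x_j}F(x)$. Then
\[
A_jx_j=g_j+\alpha_ja_j+\Phi(a_{j+1}^Tx_{j+1})\nabla_{x_j}\Gamma_j,\qquad\alpha_j=\Gamma_{j-1}\Phi'(a_j^Tx_j)\in[0,1],
\]
where the last term is absent for $j=m$. Since $\|A_j^{-1}\|\le2$, we get $\|x_j\|<R$. The last term therefore equals $\beta_jb_j$ with $\beta_j\ge0$. By \eqref{good}, both $a_j^Tx_j$ and $b_j^Tx_j$ lie in
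\[
\big[(\alpha_j+\beta_j)/5-1/10,\ \ 2(\alpha_j+\beta_j)+1/10\big].
\]
Suppose that $\Gamma_{j-1}=1$. If $\alpha_j+\beta_j<1$, then $|a_j^Tx_j|\le3$ and so $\alpha_j=1$, a contradiction. Hence $b_j^Tx_j\ge1/10$ and $\Gamma_j=1$. Induction from $\Gamma_0=1$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:run}
Suppose that $\bar\rho q\ge16\ln(80R)$, and let $k_0=\lfloor\bar\rho q/2\rfloor$ and $K=mk_0$. Run an $M$-bit method with $M=o(d^2)$ on the random function $F$, using the entrywise estimator. Then $\PP(\Gamma_m(x^{K+1})=0)\to1$.
\end{lemma}

\begin{proof}
Consider an auxiliary run with the same seed and masks. In iterations $(j-1)k_0<t\le jk_0$, all its answers are computed from $F_j$ instead of $F$. Let $\hat x^t$ denote its queries and its output.

Fix $j$. We claim that the first $jk_0$ iterations of this run form a protocol for the $j$th copy, with $t_0=(j-1)k_0+1$. Put into the seed the method's own seed, the other copies, and all mask entries outside the Gaussian blocks of $A_j$. The functions $F_1,\dots,F_j$ do not involve $b_j$, and only $F_j$ involves $a_j$. Their values and gradients are therefore computable from the seed, the product $A_j\hat x_j^t$, and, from round $t_0$ on, the vector $v_0$. The product is given by the answers in step (a) of the protocol. Each Hessian is the sum of a matrix computable from the same data and the Gaussian blocks of $A_j$. Its masked version is thus computable once $Y_t$ is seen. This proves the claim.

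For $t\le jk_0+1$, the point $\hat x^t$ is $\cH_{jk_0}$-measurable. Proposition~\ref{prop:main} and the Chernoff bound give
\[
|b_j^T\hat x_j^t|\le\big(\PP(\Bin(q,\bar\rho)<k_0)^{1/2}+o_P(1)\big)\|\hat x_j^t\|\le\big(e^{-\bar\rho q/16}+o_P(1)\big)\|\hat x_j^t\| .
\]
Here $e^{-\bar\rho q/16}\le1/(80R)$. So with probability tending to one, either $\|\hat x_j^t\|>2R$ or $b_j^T\hat x_j^t<1/20$. In both cases $\Gamma_j$ vanishes near $\hat x^t$.

The number of pairs $(j,t)$ is fixed, so this holds for all of them at once with probability tending to one. On that event, $F=F_j$ near $\hat x^1,\dots,\hat x^{jk_0}$ for every $j$. By induction on $t$, the auxiliary and true runs coincide. Taking $j=m$ and $t=K+1$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $s=(20C_0\epsilon/L_2)^{1/2}$ and $f(x)=20\epsilon s\,F(x/s)$, with
\[
m=\Big\lfloor\frac{\Delta}{160\epsilon s}\Big\rfloor,\qquad q=\Big\lfloor\Big(\frac{L_1s}{20C_0\epsilon}\Big)^{1/2}\Big\rfloor .
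\]
For small enough $c$, the condition on $\epsilon$ gives $m\ge1$ and $\bar\rho q\ge16\ln(80R)$. It also gives $mk_0\ge c\bar\rho\Delta L_1^{1/2}L_2^{1/4}\epsilon^{-7/4}$. When all copies satisfy \eqref{good}, Lemma~\ref{lem:F} shows that $f$ satisfies Assumption~\ref{asp:basic}, and that $\|\nabla f(x)\|\le\epsilon$ forces $\Gamma_m(x/s)=1$.

Suppose that no $\mu$ and $n_0$ work. Then there are methods with $n\to\infty$, $M/n^2\to0$ and at most $mk_0$ iterations, each succeeding with probability above $0.01$ on every admissible function. Add idle iterations so that $K=mk_0$. Take the largest $d$ with $m\sum_id_i\le n$, and let $f$ ignore the remaining coordinates. Then $M=o(d^2)$. By \eqref{good} and Lemma~\ref{lem:run}, with probability tending to one the random $f$ is admissible and the method fails on it. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
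Let $J$ have diagonal entries $(\kappa+1)/2$ and adjacent entries $-(\kappa-1)/4$. Its spectrum lies strictly inside $(1,\kappa)$. Put $\lambda=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $y_i=\lambda^i-\lambda^{2q+2-i}$. Then $(Jy)_i=0$ for $1\le i\le q$.

Let $N_K$ be the time of the $K$th success in Bernoulli$(\bar\rho)$ trials. As $q\to\infty$, dominated convergence gives
\[
\frac{\sum_iy_i^2\,\PP(\Bin(i,\bar\rho)\ge K)}{\|y\|^2}\to(1-\lambda^2)\sum_{i\ge0}\lambda^{2i}\PP(N_K\le i)=\E\lambda^{2N_K}=\theta^K,\qquad\theta=\frac{\bar\rho\lambda^2}{1-\rho\lambda^2}.
\]
Note that $1/\theta=1+4\sqrt\kappa/(\bar\rho(\sqrt\kappa-1)^2)$. Fix $q$ so that the left side exceeds $\frac34\theta^K$.

For $x=(x_0,\dots,x_q)$, let $f(x)=\frac12x^TJ[G]x-(Jy)_0v_0^Tx_0$. A method run on $f$ is a protocol with $t_0=1$. The distance from $y_iv_i$ to the block $x_i^{K+1}$ is at least its distance to the span of that block. So Proposition~\ref{prop:main} gives
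\[
\sum_i\|x_i^{K+1}-y_iv_i\|^2\ge\sum_iy_i^2\,\PP(\Bin(i,\bar\rho)\ge K)-o_P(1)\ge\tfrac34\theta^K\|y\|^2-o_P(1).
\]
Apply Lemma~\ref{lem:lift} with a small $\eta$. With probability tending to one, $I\preceq J[G]\preceq\kappa I$, and both $\|x^\star-(y_iv_i)_i\|$ and $|\|x^\star\|-\|y\||$ are $\mathcal{O}(\eta)$, with constants depending only on $q$ and $\kappa$. For small enough $\eta$, the claimed inequality therefore holds with probability tending to one. The constants $\mu$ and $n_0$ now follow by contradiction as in the previous proof, with the term $\frac12\|\cdot\|^2$ on the unused coordinates.
\end{proof}

\subsection{Proof of the main results in Section~\ref{sec:upper}}\label{sub:upper}

\begin{lemma}\label{lem:step}
Suppose that Assumption~\ref{asp:basic} holds, and take \eqref{par} with $L\ge L_2$. Let $A=\nabla^2f(x)$, $g=\nabla f(x)$, and $\|(A-\ii\gamma I)u-g\|\le\gamma\|u\|/4$. Then rule \eqref{rule} either returns an $\epsilon$-stationary point, or moves by at most $r$ and decreases $f$ by at least $\epsilon^{3/2}/(16\sqrt L)$.
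\end{lemma}

\begin{proof}
Write $u=u_1+\ii u_2$. The residual has real part $e_1=Au_1+\gamma u_2-g$ and imaginary part $e_2=Au_2-\gamma u_1$. If $\|u\|\le r$, then
\[
\|\nabla f(x-u_1)\|\le\|\gamma u_2-e_1\|+Lr^2/2\le\tfrac54\gamma r+Lr^2/2=\tfrac34\epsilon .
\]
Now let $\|u\|>r$. Since $A$ is symmetric,
\[
g^Tu_2=\gamma\|u\|^2+u_1^Te_2-u_2^Te_1\ge\tfrac34\gamma\|u\|^2,\qquad u_2^TAu_2=\gamma u_1^Tu_2+u_2^Te_2\le\tfrac34\gamma\|u\|^2 .
\]
Using $Lr=\gamma/2$ in the Taylor bound, we obtain
\[
f(x-ru_2/\|u\|)-f(x)\le-\tfrac34\gamma r^2+\tfrac38\gamma r^2+\tfrac1{12}\gamma r^2\le-\tfrac14\gamma r^2=-\frac{\epsilon^{3/2}}{16\sqrt L}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:res}
Fix $x$, and let $A=\nabla^2f(x)$ and $g=\nabla f(x)$, with $\|A\|\le L_1$. Form $B$ as in Algorithm~\ref{alg:one}, with $\bar\rho^NL_1^2\le\nu^2$. For $\gamma>0$, put $u_A=(A-\ii\gamma I)^{-1}g$ and $u_B=(B-\ii\gamma I)^{-1}g$. Then $\E\|u_B-u_A\|^2\le3\nu^2\gamma^{-2}\|u_A\|^2$.
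\end{lemma}

\begin{proof}
Let $\pi=\bar\rho^N$. The entries within a row of $B$ are independent, with means $(1-\pi)A_{ab}$ and variances at most $\pi A_{ab}^2+\nu^2/n$. Each column of $A$ has norm at most $L_1$. Therefore
\[
\E\|(B-A)u_A\|^2\le(\pi^2L_1^2+\pi L_1^2+\nu^2)\|u_A\|^2\le3\nu^2\|u_A\|^2 .
\]
Finally, $u_B-u_A=(B-\ii\gamma I)^{-1}(A-B)u_A$, and $\|(B-\ii\gamma I)^{-1}\|\le1/\gamma$ because $B$ is real and symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:res} and Markov's inequality, each outer step satisfies
\[
\|u_B-u_A\|\le\frac{\gamma\|u_A\|}{8(L_1+\gamma)}
\]
with conditional probability at least $1-1/(3T)$. In that case
\[
\|(A-\ii\gamma I)u_B-g\|=\|(A-\ii\gamma I)(u_B-u_A)\|\le\gamma\|u_A\|/8\le\gamma\|u_B\|/7,
\]
so Lemma~\ref{lem:step} applies. With probability at least $2/3$ it applies at every step. Since $T$ moves would decrease $f$ by more than $\Delta$, the algorithm then returns an $\epsilon$-stationary point.

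It remains to count bits. The integers $k_{ab}=B_{ab}\sqrt n/\nu$ satisfy $\sum|k_{ab}|\le n^2(1+L_1/\nu)$, because $\sum|A_{ab}|\le n^{3/2}L_1$. Encode each with $\mathcal{O}(\log(2+|k_{ab}|))$ bits, plus one bit that marks it as seen. Concavity of the logarithm gives the stated bound.
\end{proof}

For the claim about quadratics in Remark~\ref{rem:quad}, take $x=0$, $L_1=\kappa$, $\gamma=\delta/2$ and $\nu=\gamma^2/3$. Since $g=-Ax^\star$ and $A\succeq I$, we have $\|u_A\|\le\|x^\star\|$ and $\|u_A+x^\star\|\le\gamma\|x^\star\|$. By Lemma~\ref{lem:res}, $-\re u_B$ is within $\delta\|x^\star\|$ of $x^\star$ with probability at least $2/3$.

\subsection{Proof of the main results in Section~\ref{sec:sketch}}\label{sub:sketch}

\begin{lemma}\label{lem:sketch}
Let $0<\eta\le\beta$ and $p\ge2\beta^4/\eta^4$. Let $Q_1,Q_2\in\{\pm p^{-1/2}\}^{n\times p}$ have independent uniform entries. Let $D$ be a fixed symmetric matrix with $\|D\|_F\le\beta$. For $j=1,2$, let $Y_j$ be a function of $Q_j$ with $\|Y_j-DQ_j\|_F\le\eta/\sqrt n$. From $Y_1,Y_2,Q_2$ one can compute a symmetric $\hat D$ with $\E\|\hat D-D\|\le6\eta$.
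\end{lemma}

\begin{proof}
For fixed matrices $X,Z$, a variance computation gives the standard bound \cite{Sar}
\[
\E\|XQ_jQ_j^TZ-XZ\|_F^2\le2\|X\|_F^2\|Z\|_F^2/p .
\]
Let $P$ project onto the left singular vectors of $Y_1$ with singular value above $\eta$. Let $\hat D$ be the symmetric part of $Y_2Q_2^TP$. Since $\|(I-P)DQ_1\|\le2\eta$,
\[
\E\|D(I-P)\|^2\le4\eta^2+\E\|DQ_1Q_1^TD-D^2\|_F\le5\eta^2 .
\]
Next, $\E\|P\|_F^2\le\E\|Y_1\|_F^2/\eta^2\le4\beta^2/\eta^2$, and $P$ is independent of $Q_2$. Hence $\E\|DQ_2Q_2^TP-DP\|_F^2\le4\eta^2$. Finally, $\|(Y_2-DQ_2)Q_2^TP\|\le\eta$, because $\|Q_2\|\le\sqrt n$. The three errors add up to at most $(\sqrt5+2+1)\eta$ in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
\emph{Implementation.} Let $\beta^2=12S(3\sigma^2+\gamma^2)$, $\eta=\gamma/(14400S)$ and $p=\lceil2\beta^4/\eta^4\rceil$. Since $\sigma^2\le S\gamma^2$, both $\beta/\eta$ and $p$ are polynomially bounded in $S$. Put
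\[
D_k=B_1-H(0;\xi^k),\qquad E_k=H(z^k;\xi^k)-H(z^{k-1};\xi^k).
\]
Then
\begin{align}\label{rebuild}
B_k=H(0;\xi^k)+D_k+\sum_{j=2}^k(E_j+W_{j-1}).
\end{align}
In the first cycle, store $B_1Q_1$ and $B_1Q_2$, each rounded to Frobenius accuracy $\eta/\sqrt n$. In cycle $k$, subtract $H(0;\xi^k)Q_j$ from them and use Lemma~\ref{lem:sketch} to estimate $D_k$. The lemma applies conditionally on the samples, which are independent of $Q_1,Q_2$.

Store $E_k$ by its eigenpairs with eigenvalue above $\eta$ in modulus, rounded so that the total spectral error is at most $2\eta$. If $\|E_k\|_F\le\beta$, there are at most $\beta^2/\eta^2$ such pairs. The matrix $W_k$ has rank at most four and is determined by $u$ and the recorded gradients.

Call cycle $k$ \emph{bad} if one of $\|B_1-\nabla^2f(0)\|_F$, $\|D_k\|_F$, $\|E_k\|_F$ exceeds $\beta$, or if none does but the estimate of $D_k$ has spectral error above $\gamma/200$. By Markov's inequality, some cycle is bad with probability at most
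\[
S(3\sigma^2+\gamma^2)/\beta^2+1200S\eta/\gamma=1/6 .
\]
Before the first bad cycle, \eqref{rebuild} yields a symmetric $\hat B_k$ with $\|\hat B_k-B_k\|\le\gamma/100$. Also $\|B_k\|\le\Lambda:=L_1+S(\beta+\gamma)$. Compute $(\hat B_k-\ii\gamma I)^{-1}g$ and round it to relative accuracy $\gamma/(400(\Lambda+\gamma))$. The result $u$ meets the residual condition of Algorithm~\ref{alg:two}.

Store matrices in units of $\gamma$, and $u$ in units of $\|g\|/\gamma$. Then the magnitudes and inverse precisions of all rounded numbers are polynomially bounded in $n$, $S$ and $L_1/\gamma$. This gives the stated memory bounds. The method halts if they would be exceeded, which can happen only at or after a bad cycle.

\emph{Number of cycles.} Consider a cycle before the first bad one, and let $A=\nabla^2f(z^k)$. The vector $e$ differs from $(A-\ii\gamma I)u-g$ by at most $Lt\|u\|^2/2=\gamma\|u\|/50$. If $\|e\|\le\gamma\|u\|/5$, Lemma~\ref{lem:step} applies. So a returned point is $\epsilon$-stationary, and there are fewer than $T$ moves.

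Otherwise the cycle makes a correction. Then $\|(A-B_k)u-e\|\le\gamma\|u\|/25\le\|e\|/5$, and so
\[
\operatorname{Tr}((A-B_k)W_k)=\frac{\gamma\re(e^*(A-B_k)u)}{7\|e\|\|u\|}\ge\frac{4\gamma^2}{175}\ge\frac{\gamma^2}{49}.
\]
Since $\|W_k\|_F\le\gamma/7$, it follows that $\|B_k+W_k-A\|_F^2\le\|B_k-A\|_F^2-\gamma^2/49$.

Let $V_k=\|B_k-\nabla^2f(z^k)\|_F^2$, frozen once the run ends or has a bad cycle. Then $\E V_1\le\sigma^2$. A correction lowers $V_k$ by at least $\gamma^2/49$, because $E_{k+1}=0$. After a move, the error matrix changes by a conditionally centered matrix. So a move raises $V_k$ by at most $L_H^2r^2\le\gamma^2/4$ in conditional expectation.

The expected number of corrections before the first bad cycle is therefore at most $49(T+\sigma^2/\gamma^2)$. Completing $S$ cycles with no bad cycle and no return requires more than six times that many corrections. This has probability at most $1/6$. The total failure probability is at most $1/3$.
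\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ABSZ} D.~Adil, B.~Bullins, A.~Sidford, and C.~Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786, 2025.
\bibitem{AS} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem{Bol} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 325, 2014.
\bibitem{BDM} C.~G. Broyden, J.~E. Dennis, and J.~J. Mor\'e. On the local and superlinear convergence of quasi-Newton methods. \emph{J. Inst. Math. Appl.}, 12, 1973.
\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem{CDJ} E.~M. Chayti, N.~Doikov, and M.~Jaggi. Improving stochastic cubic Newton with momentum. \emph{AISTATS}, 2025.
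\bibitem{CP} X.~Chen and B.~Peng. Memory-query tradeoffs for randomized convex optimization. \emph{FOCS}, 2023.
\bibitem{CO} A.~Cutkosky and F.~Orabona. Momentum-based variance reduction in non-convex SGD. \emph{NeurIPS}, 2019.
\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 2001.
\bibitem{IMR} R.~Impagliazzo, C.~Moore, and A.~Russell. An entropic proof of Chang's inequality. \emph{SIAM J. Discrete Math.}, 28, 2014.
\bibitem{JMP} R.~Jiang, A.~Mokhtari, and F.~Patitucci. Improved complexity for smooth nonconvex optimization: a two-level online learning approach with quasi-Newton methods. arXiv:2412.02175, 2024.
\bibitem{LL} H.~Li and Z.~Lin. Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. \emph{J. Mach. Learn. Res.}, 24, 2023.
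\bibitem{MSSV} A.~Marsden, V.~Sharan, A.~Sidford, and G.~Valiant. Efficient convex optimization requires superlinear memory. \emph{COLT}, 2022.
\bibitem{MNS} M.~Menart, A.~Nikolov, and O.~Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827, 2026.
\bibitem{NDM} S.~Na, M.~Derezi\'nski, and M.~W. Mahoney. Hessian averaging in stochastic Newton methods achieves superlinear convergence. \emph{Math. Program.}, 201, 2023.
\bibitem{Nes} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{NP} Y.~Nesterov and B.~T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.}, 108, 2006.
\bibitem{SARAH} L.~M. Nguyen, J.~Liu, K.~Scheinberg, and M.~Tak\'a\v{c}. SARAH: a novel method for machine learning problems using stochastic recursive gradient. \emph{ICML}, 2017.
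\bibitem{NW} N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.}, 22, 1993.
\bibitem{Sar} T.~Sarl\'os. Improved approximation algorithms for large matrices via random projections. \emph{FOCS}, 2006.
\bibitem{SSV} V.~Sharan, A.~Sidford, and G.~Valiant. Memory-sample tradeoffs for linear regression with small error. \emph{STOC}, 2019.
\bibitem{TSJRJ} N.~Tripuraneni, M.~Stern, C.~Jin, J.~Regier, and M.~I. Jordan. Stochastic cubic regularization for fast nonconvex optimization. \emph{NeurIPS}, 2018.
\bibitem{WZ} A.~D. Wyner and J.~Ziv. The rate-distortion function for source coding with side information at the decoder. \emph{IEEE Trans. Inform. Theory}, 22, 1976.
\bibitem{XRM} P.~Xu, F.~Roosta, and M.~W. Mahoney. Newton-type methods for non-convex optimization under inexact Hessian information. \emph{Math. Program.}, 184, 2020.
\bibitem{YHWP} Y.~Yang, C.~He, X.~Wang, and Z.~Peng. Faster stochastic cubic regularized Newton methods with momentum. arXiv:2507.13003, 2025.
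\bibitem{Zhang} H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.
\bibitem{Zhou} D.~Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
\end{thebibliography}

\end{document}
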